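# A Short Proof of the Anytime Guarantee for Reachability in Uncountable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the algorithm of Grover, Křetínský, Meggendorfer and Weininger for approximating reachability probabilities in Markov decision processes (MDP) with uncountable state and action spaces. Their main theorem says that the algorithm is correct and terminates almost surely. We give a short proof: the limit gap between the two bounds is at most the probability that one greedy strategy avoids target and sink forever. The argument needs no uniform convergence, no fixed point equation for the gap, and no state of maximal gap. We also make explicit two conditions on target and sink states behind the original proof, and show that the statement is false if either is simply omitted.

**Keywords:** Markov decision process, reachability, anytime algorithm, bounded real-time dynamic programming

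## 1 Introduction

Markov decision processes describe systems whose evolution depends on both choice and chance. When they model physical quantities, their states and actions form a continuum, of which an algorithm can inspect only finitely many points. Grover, Křetínský, Meggendorfer and Weininger [1] showed that the maximal probability of reaching a target can nevertheless be enclosed in arbitrarily small intervals. Their algorithm updates a lower and an upper bound at sampled state-action pairs and extrapolates both by Lipschitz continuity.

Soundness of these bounds is a simple induction. The substance of the theorem is that they meet. The proof in [1, App. E.2] derives a fixed point equation for their limit difference, takes the states where this difference is largest, and shows that a suitable strategy cannot leave them. This follows the pattern for finite MDP, and it takes considerable topological work on a continuum.

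Our *primary goal* is to remove that work. We prove only an inequality for the gap, one state at a time, and iterate it from the initial state.

Our *secondary goal* is a precise statement. Read literally, the theorem of [1] has small counterexamples, caused by two facts about target and sink states that its proof takes for granted. We supply them through Assumption **E**. Apart from this repair and the usual measurability conventions, we prove the theorem in its original generality. In particular, transitions may be discontinuous, actions may depend on the state, updates are inexact, and only greedily reachable pairs need to be sampled.

**Our Contribution.** The paper contains the following.

- **Section 3:** The assumptions, the algorithm, and the complete proof.
- **Section 4:** A comparison with the original proof, and extensions. These include the lower-bound theorem of [1].

**Related work.** The algorithm descends from real-time dynamic programming [2] and its bounded variant BRTDP [3]. BRTDP was adapted to reachability in finite MDP in [4, 5]. For the uncountable setting, we know of no proof other than that of [1]. From it we keep the soundness induction, the use of total variation to compare nearby samples, and the idea of applying absorption to a strategy that is greedy in the limit.

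Two further ideas are classical. Firstly, under an action that maximizes the upper bound, the gap of a state is controlled by the expected gap of its successors. This drives heuristic search value iteration for discounted problems [6, Sec. 3.4]. Secondly, iterating a Bellman inequality along an almost surely absorbed strategy is standard for stochastic shortest paths [7]. Our contribution is to show that these ideas, with a direct choice of the greedy strategy, suffice in the setting of [1].

## 2 Preliminaries

An *MDP* consists of compact metric spaces $S$ of states and $Act$ of actions, non-empty compact sets $Av(s)\subseteq Act$ of available actions, and a transition kernel $\Delta$. The kernel assigns a probability measure $\Delta(x)$ on $S$ to each pair $x$ in
$$X:=\{(s,a)\mid s\in S,\ a\in Av(s)\}.$$
All data of the problem are understood to be Borel. This includes $X$, the kernel, and the sets and metrics introduced below.

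We write $\mu\langle f\rangle:=\int f\,d\mu$ and $\delta_{TV}(\mu,\nu):=2\sup_Y|\mu(Y)-\nu(Y)|$. Thus $|\mu\langle f\rangle-\nu\langle f\rangle|\le\delta_{TV}(\mu,\nu)$ for measurable $f\colon S\to[0,1]$.

A *path* $\rho$ alternates states and available actions, and each successor lies in the support of the preceding transition. Its $n$-th state is $\rho(n)$. A *strategy* $\pi$ measurably assigns to each finite path a distribution on the available actions. Together with a starting state $s$, it induces a measure $\Pr^\pi_s$ on infinite paths.

Fix an initial state $s_0$ and a target set $T\subseteq S$, and let $\Diamond T$ be the event of visiting $T$. The *values* of states and pairs are
$$\mathcal V(s):=\sup\nolimits_\pi \Pr\nolimits^\pi_s[\Diamond T],\qquad \mathcal V(x):=\Delta(x)\langle\mathcal V\rangle .$$
They satisfy the Bellman equation $\mathcal V(s)=\sup_{a\in Av(s)}\mathcal V(s,a)$ for $s\notin T$ [8, Prop. 9.8].

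For measurability alone, we use the compact case of a textbook selection theorem.

**Fact 1** (Arsenin–Kunugui, see [9, Thm. 18.18])**.** *Let $B\subseteq S\times Act$ be Borel with compact sections $B_s=\{a\mid (s,a)\in B\}$. Then $\{s\mid B_s\ne\emptyset\}$ is Borel, and on this set there is a Borel map $\pi$ with $\pi(s)\in B_s$.*

In particular, if $f\colon X\to[0,1]$ is Borel and continuous in the action, then $s\mapsto\max_{a\in Av(s)}f(s,a)$ is Borel. To see this, apply Fact 1 to the sets $\{f\ge c\}$.

## 3 Converging Bounds

In step $t=1,2,\dots$, the algorithm holds functions $\mathsf L_t,\mathsf U_t\colon X\to[0,1]$ and obtains a pair $x_t=(s_t,a_t)$ from a possibly randomized and stateful oracle GetPair. The bounds of a state are
$$\mathsf L_t(s):=\max_{a\in Av(s)}\mathsf L_t(s,a),\qquad \mathsf U_t(s):=\max_{a\in Av(s)}\mathsf U_t(s,a).$$
We first list the assumptions and then give the algorithm and its proof.

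### 3.1 Assumptions

Assumptions **A** to **D** are those of [1].

**A: Basic Assumptions (A1–A6).** The set $X$ carries a computable metric $d$ compatible with those of $S$ and $Act$. Of compatibility, we use only that $d((s,a),(s,a'))\le K\,d_{Act}(a,a')$ for a constant $K$. The set $T$ is decidable. Each maximum or integral $q$ that the algorithm requests can be approximated from either side to any precision $\eta>0$:
$$q-\eta\le \mathrm{Approx}_\le(q,\eta)\le q\le \mathrm{Approx}_\ge(q,\eta)\le q+\eta .$$

**B: Sampling (B.BRTDP).** Consider an infinite run of the algorithm. Call $a\in Av(s)$ *greedy* if
$$\liminf_{t\to\infty}\big(\mathsf U_t(s)-\mathsf U_t(s,a)\big)=0.$$
A state is *relevant* if a finite path from $s_0$ reaches it using only greedy actions. A pair $(s,a)$ is *relevant* if $s$ is relevant and $a$ is greedy. These are the pairs $S^\Diamond_{\mathcal F}\times Av_{\mathcal F}$ of [1] for $\mathcal F=(\mathsf U_t)_t$. Almost surely, if the run is infinite, every relevant pair $x$ satisfies
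$$\liminf_{t\to\infty}\Big(d(x,x_t)+\delta_{TV}\big(\Delta(x),\Delta(x_t)\big)\Big)=0.\tag{1}$$
This is the form in which [1, App. E.2] uses the assumption. Appendix A.2 discusses the quantifiers.

**C: Lipschitz Continuity.** A constant $C$ is known with $|\mathcal V(x)-\mathcal V(y)|\le C\,d(x,y)$ for all $x,y\in X$. We do not need the corresponding assumption of [1] on state values.

**D: Absorption.** A decidable *sink* $R\subseteq S$ is known on which $\mathcal V=0$. The set $Z:=T\cup R$ of *terminal* states satisfies $\Pr^\pi_s[\Diamond Z]=1$ for all $s$ and $\pi$.

The proof in [1] takes two more facts for granted. One is that $1$ is a valid lower bound for a pair with a target state. The other is that the gap vanishes at terminal states approached by the samples. We state the underlying conditions.

**E: Terminal States.**

- **E1.** $\mathcal V(s,a)=1$ for all $s\in T$ and $a\in Av(s)$.
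- **E2.** Almost surely, if the run is infinite, every relevant pair $x=(s,a)$ with $s\in Z$ satisfies $\inf\{d(x,x_t)\mid s_t\in Z\}=0$.

Condition **E1** holds under the usual convention that $T$ cannot be left. It extends $\mathcal V(s)=\sup_a\mathcal V(s,a)$ to all states. Condition **E2** follows from **B** whenever the pairs with a terminal state form an open subset of $(X,d)$, for example in finite MDP. Appendix A.1 shows that neither condition can be dropped.

### 3.2 Assumptions Applied: The Anytime Algorithm

Fix a sequence of positive precisions $\eta_t\to0$.

> **Algorithm 1** (BRTDP, [1, Alg. 2]). The input is a precision $\varepsilon>0$.
>
> Set $\mathsf L_1:=0$ and $\mathsf U_1:=1$. For $t=1,2,\dots$:
>
> 1. If $\mathrm{Approx}_\ge(\mathsf U_t(s_0),\eta_t)-\mathrm{Approx}_\le(\mathsf L_t(s_0),\eta_t)<\varepsilon$, return $(\mathsf L_t(s_0),\mathsf U_t(s_0))$.
> 2. Obtain $x_t=(s_t,a_t)$ from GetPair.
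> 3. If $s_t\in T$, set $l_t:=u_t:=1$. If $s_t\in R$, set $l_t:=u_t:=0$. Otherwise, set
> $$l_t:=\mathrm{Approx}_\le(\Delta(x_t)\langle \mathsf L_t\rangle,\eta_t),\qquad u_t:=\mathrm{Approx}_\ge(\Delta(x_t)\langle \mathsf U_t\rangle,\eta_t).$$
> 4. For $x\in X$, define
> $$\mathsf L_{t+1}(x):=\max\{\mathsf L_t(x),\ l_t-C\,d(x,x_t)\},\qquad \mathsf U_{t+1}(x):=\min\{\mathsf U_t(x),\ u_t+C\,d(x,x_t)\}.$$

The bounds are represented by the finite table of triples $(x_t,l_t,u_t)$. A pair that is sampled repeatedly keeps its best bounds, as stipulated in [1, App. E]. Section 4.2 also covers overwriting them. By line 4, the bounds are Borel and continuous in the action, so the maxima and integrals above exist.

**Theorem 2.** *Under Assumptions **A**–**E**, Algorithm 1 maintains $\mathsf L_t\le\mathcal V\le\mathsf U_t$ and terminates with probability 1. Its output $(l,u)$ satisfies $l\le\mathcal V(s_0)\le u$ and $u-l<\varepsilon$.*

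**Proof.** *Correctness.* We show $\mathsf L_t\le\mathcal V\le\mathsf U_t$ on pairs by induction. The same then holds on states, by maximizing over actions. The case $t=1$ is clear. Given the claim for $t$, we have $l_t\le\mathcal V(x_t)\le u_t$. This follows from **E1** if $s_t\in T$, from $\mathcal V(x_t)\le\mathcal V(s_t)=0$ if $s_t\in R$, and by integration otherwise. Assumption **C** now gives the claim for $t+1$. The statement about the output follows from the test in line 1.

*Termination.* By **B** and **E2**, it suffices to rule out an infinite run with the properties stated there. Fix such a run and define the gaps
$$G_t(x):=\mathsf U_t(x)-\mathsf L_t(x),\qquad g_t(s):=\mathsf U_t(s)-\mathsf L_t(s).$$
They lie in $[0,1]$ and decrease pointwise to Borel limits $G$ and $g$. The test in line 1 always fails, so $g_t(s_0)+2\eta_t\ge\varepsilon$ for all $t$. Hence $g(s_0)\ge\varepsilon$.

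*Step 1: The gap of a relevant pair.* Let $x=(s,a)$ be relevant. For every $t$, lines 4 and 3 give
$$\begin{aligned}
G(x)\le G_{t+1}(x)&\le u_t-l_t+2C\,d(x,x_t)\\
&\le \Delta(x_t)\langle g_t\rangle+2\eta_t+2C\,d(x,x_t)\\
&\le \Delta(x)\langle g_t\rangle+\delta_{TV}\big(\Delta(x),\Delta(x_t)\big)+2\eta_t+2C\,d(x,x_t).
\end{aligned}$$
This includes steps with $s_t\in Z$, where $u_t-l_t=0$. If $s\in Z$, the first line and **E2** yield $G(x)=0$. Otherwise, let $t\to\infty$ along a subsequence realizing (1). The error terms vanish, and $\Delta(x)\langle g_t\rangle\to\Delta(x)\langle g\rangle$ by dominated convergence. In both cases,
$$G(s,a)\le \mathbf 1_{S\setminus Z}(s)\cdot\Delta(s,a)\langle g\rangle.\tag{2}$$

*Step 2: A greedy strategy.* Let $h(s):=\lim_t\mathsf U_t(s)$. The Borel sets $\{(s,a)\in X\mid \mathsf U_t(s,a)\ge h(s)\}$ decrease with $t$ and have non-empty compact sections. Their intersection therefore has non-empty compact sections, too. Fact 1 gives a memoryless strategy $\pi$ with
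$$h(s)\le \mathsf U_t(s,\pi(s))\le \mathsf U_t(s)\qquad\text{for all $s$ and $t$}.$$
Thus $\mathsf U_t(s)-\mathsf U_t(s,\pi(s))\to0$, and $\pi(s)$ is greedy. Since $\mathsf L_t(s)\ge\mathsf L_t(s,\pi(s))$, we also get $g(s)\le G(s,\pi(s))$. By (2), every relevant state $s$ satisfies
$$g(s)\le \mathbf 1_{S\setminus Z}(s)\cdot\Delta(s,\pi(s))\langle g\rangle.\tag{3}$$

*Step 3: Iteration.* Keeping the run fixed, draw a path $\rho$ according to $\Pr^\pi_{s_0}$. It uses greedy actions, so all its states are relevant. Let $I_n$ indicate that $\rho(1),\dots,\rho(n)\notin Z$. Applying (3) and the Markov property $n$ times gives
$$g(s_0)\le\mathbb E\big[I_1\,g(\rho(2))\big]\le\dots\le\mathbb E\big[I_n\,g(\rho(n+1))\big]\le\mathbb E[I_n].$$
Letting $n\to\infty$, we obtain
$$g(s_0)\le 1-\Pr\nolimits^\pi_{s_0}[\Diamond Z].\tag{4}$$
The right side is $0$ by **D**, contradicting $g(s_0)\ge\varepsilon$. ∎

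## 4 Discussion

### 4.1 Relation to the Original Proof

Each of the three steps replaces a longer construction in [1, App. E.2].

Firstly, that proof establishes an *equation* for the limit gap. To do so, it introduces accumulation sets of the sampled states and actions, and uses uniform convergence on a compact space of pairs. Step 1 asks only for an inequality, which starts from the trivial bound $G\le G_{t+1}$. Pointwise convergence then suffices, $X$ need not be compact, and the approximation errors appear explicitly.

Secondly, it defines the gap of a state through the changing sets of $\mathsf U_t$-optimal actions. This quantity need not be monotone, and a limit action is found by extracting two successive subsequences at every state. We use the plain difference $\mathsf U_t(s)-\mathsf L_t(s)$, and Step 2 finds the action in a nested intersection. This also makes the strategy measurable, a point not addressed in [1].

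Thirdly, it maximizes the gap over the relevant states and proves that the set of maximizers is invariant. Step 3 needs neither. This matters because [1] obtains the maximum from closedness of the set of relevant states, which can fail. For example, let $S=\{0,2\}\cup\{1/n\mid n\ge1\}$, $T=\{2\}$ and $s_0=1$. Let $1/n$ move to $1/(n+1)$ or $2$ with equal probability, and let $0$ and $2$ move to $2$. The relevant states are then all states except their limit point $0$.

### 4.2 Extensions

**Partial absorption.** Inequality (4) does not use that $Z$ is reached almost surely. Suppose only that every memoryless deterministic strategy reaches $Z$ from $s_0$ with probability at least $1-p$. Then the algorithm terminates almost surely for every $\varepsilon>p$.

**Other treatments of terminal states.** Condition **E2** serves only to obtain (3) on $Z$, that is, $g=0$ at relevant terminal states. This is part of what the last paragraph of [1, App. E.2] asserts. Our proof therefore applies under any convention that justifies that assertion. For instance, one may fix both state bounds to $1$ on $T$ and to $0$ on $R$, provided the resulting integrals can be approximated. Then **E2** is unnecessary. In Step 2 and in the definition of greedy actions, one continues to use $\max_a\mathsf U_t(s,a)$, which equals the state bound outside $Z$.

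**Overwriting.** The pseudocode in the body of [1] overwrites the stored bounds of a pair that is sampled again. The bounds then need not be monotone, which is why [1] analyses the version above. Theorem 2 holds for the overwriting version as well, see Appendix B.1.

**Lower bounds alone.** The estimate of Step 1 also proves the other theorem of [1], on value iteration without absorption. See Appendix B.2.

## 5 Conclusion

The anytime guarantee of [1] follows from one estimate for the gap at a pair, iterated along one greedy strategy. The proof bounds the limit gap by the probability that this strategy is never absorbed. It gives no rate of convergence, since the sampling assumption places no bound on waiting times.

## A Additional Discussion of the Assumptions

The proof of Theorem 2 does not depend on the appendices. In the following examples there is a single action, so we identify pairs with states. All computations are exact.

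### A.1 Terminal States

**Example 3 (without E1, the output can be wrong).** Take three states $s_0,q,r$ with the discrete metric, all moving to $r$. Let $T=\{q\}$ and $R=\{r\}$. Every pair has value $0$, so $C=1/2$ is admissible. Sample in round-robin order, beginning with $q$. Assumptions **A**–**D** and **E2** hold, but $\mathsf L_2(s_0)=1/2$. For $\varepsilon=3/4$ the algorithm returns $(1/2,1)$, although $\mathcal V(s_0)=0$.

**Example 4 (without E2, termination can fail).** Let $S=[0,1]$, $s_0=0$, $T=\{1\}$, $R=\emptyset$ and $C=1$, and let every state move to $1$. Then $\mathcal V=1$ everywhere. Sample independently and uniformly from $[0,1]$. Assumptions **A**–**D** and **E1** hold, with (1) valid even for all pairs. Almost surely, the target itself is never sampled. Hence $\mathsf L_t=0$ and $\mathsf U_t=1$ for all $t$, and the algorithm runs forever for $\varepsilon\le1$.

### A.2 The Quantifiers in the Sampling Assumption

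The wording in [1] asks that a nearby pair be sampled "eventually". As in the proof there, this must mean at arbitrarily late steps. Otherwise, take two states $s_0,q$ at distance $1$, both moving to the target $q$, and let $C=1$. Sampling $s_0$ once and then $q$ forever leaves $\mathsf L_t(s_0)=0$.

The wording also admits a second reading, in which the sequence $\mathcal F$ and the pair $x$ are fixed in advance and the null set may depend on them. This reading implies **B**. Indeed, a constant $\mathcal F$ makes all actions greedy, so each pair in the set $Y$ of reachable pairs satisfies (1) almost surely. It remains to find a common null set.

Let $D(x,y):=d(x,y)+\delta_{TV}(\Delta(x),\Delta(y))$. The balls of this metric are Borel, because total variation can be computed on a countable generating algebra. For $k\ge1$, choose a maximal set $N_k\subseteq Y$ with pairwise $D$-distances at least $2/k$. The open balls of radius $1/k$ around its points are disjoint. Each of them contains $x_t$ with positive probability for some $t$. For fixed $t$, only countably many disjoint sets can do so, hence $N_k$ is countable.

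By maximality, $\bigcup_kN_k$ is $D$-dense in $Y$. Almost surely, all of its countably many points are $D$-cluster points of $(x_t)_t$. Cluster points form a closed set, so almost surely (1) holds on all of $Y$.

## B Proofs for the Extensions

### B.1 Overwriting

Suppose that each sampled pair stores only the numbers $l_t,u_t$ of its latest visit. The bounds are extrapolated from this table and truncated to $[0,1]$ as before. The correctness induction still applies, since every stored entry is valid.

For termination, define on pairs
$$\mathsf U^*_t:=\sup_{n\ge t}\mathsf U_n,\qquad \mathsf L^*_t:=\inf_{n\ge t}\mathsf L_n,$$
and let $\eta^*_t:=\sup_{n\ge t}\eta_n$. These bounds are Borel, $C$-Lipschitz and monotone in $t$. Extend them to states by maximizing over actions. For $s_t\notin Z$, put
$$u^*_t:=\Delta(x_t)\langle\mathsf U^*_t\rangle+\eta^*_t,\qquad l^*_t:=\Delta(x_t)\langle\mathsf L^*_t\rangle-\eta^*_t .$$
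For $s_t\in Z$, put $u^*_t:=u_t$ and $l^*_t:=l_t$. At any time after step $t$, the entry of $x_t$ was written in some step $m\ge t$, so it lies within $[l^*_t,u^*_t]$. Therefore
$$\mathsf U^*_{t+1}(x)-\mathsf L^*_{t+1}(x)\le u^*_t-l^*_t+2C\,d(x,x_t),$$
and Step 1 applies to the starred quantities.

Step 2, applied to $\mathsf U^*_t$, gives a strategy with $\limsup_t\mathsf U_t(s,\pi(s))=\limsup_t\mathsf U_t(s)$. Along a subsequence realizing the left side, $\mathsf U_t(s)-\mathsf U_t(s,\pi(s))\to0$. So $\pi(s)$ is greedy for the actual bounds, and Step 3 applies as well. The starred gap at $s_0$ thus tends to $0$, and it dominates the actual gap. ∎

### B.2 Lower Bounds Alone

The value iteration of [1, Alg. 1] maintains only $\mathsf L_t$ and uses no sink, so $Z=T$. It answers *yes* once $\mathrm{Approx}_\le(\mathsf L_t(s_0),\eta_t)$ exceeds a given threshold $\xi$.

**Theorem 5.** *Assume **A** (with under-approximations only), **C** and **E1**. Assume **B** and **E2** for all reachable pairs in place of the relevant ones. Then, almost surely, value iteration answers yes if and only if $\mathcal V(s_0)>\xi$.*

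**Proof.** As before, $\mathsf L_t\le\mathcal V$, so the answer *yes* is correct. Fix an infinite run with the sampling properties and let $v(s):=\lim_t\mathsf L_t(s)$. Then $v(s_0)\le\xi$. For every reachable pair $x=(s,a)$ and every $t$,
$$v(s)\ge l_t-C\,d(x,x_t)\ge\Delta(x)\langle\mathsf L_t\rangle-\delta_{TV}\big(\Delta(x),\Delta(x_t)\big)-\eta_t-C\,d(x,x_t).$$
By (1), $v(s)\ge\Delta(s,a)\langle v\rangle$. By **E2** and the first inequality, $v(s)=1$ if $s\in T$. Hence, under any strategy $\pi$, the process $v(\rho(n))$ is a bounded non-negative supermartingale that equals $1$ on reaching $T$. Optional stopping gives $\Pr^\pi_{s_0}[\Diamond T]\le v(s_0)\le\xi$. Thus $\mathcal V(s_0)\le\xi$. ∎
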